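# Appointment Scheduling for Pooled Servers with Bounded I.I.D. Durations: Wave Schedules and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study appointment scheduling for $m$ pooled servers. Job durations are independent and identically distributed, and the planner knows only their mean $\mu$ and a range $[\mu-d,\mu+d]$. For sessions with at least a constant times $m^{5/3}$ jobs and a fixed ratio of idle cost to waiting cost, we show that the min–max expected cost per job is, up to constant factors,
$$\min\{d\,m^{-1/3},\ \sqrt{d\mu/m}\,\}.$$
The benefit of pooling therefore follows a cube-root law until $m$ reaches $(\mu/d)^3$, and a square-root law afterward. The cube-root rate is attained by a closed-form schedule that books jobs in recurring waves with an exponential profile. When $\mu\ge md$, every equally spaced schedule is worse by a factor of order at least $m^{1/3}$. The lower bounds hold even if durations are known to be uniform and the dispatcher sees them in advance. If durations need not be identically distributed, pooling saves at most a constant factor.

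*Keywords:* appointment scheduling; parallel servers; pooling; robust optimization

## 1. Introduction

Imaging centers, infusion units, and procedure suites often book patients for a group of interchangeable resources. Appointment times are fixed in advance, but the resource is chosen on the day. A resource that finishes early can then take a patient who would otherwise wait. The planner needs to know how much this flexibility is worth and which schedule makes use of it.

Mak et al. (2014) solve the single-resource problem, under mild conditions, when only means and variances or means and supports are known. Their first suggestion for further research is to treat parallel resources. They also point out that their ambiguity sets cannot express independence. We take up these two issues together for jobs of one type with known mean and support.

With one server and i.i.d. durations, constant allowances are asymptotically optimal in long sessions (Zhou et al. 2021). In large queueing systems, economies of scale typically follow a square-root law (Halfin and Whitt 1981). One might therefore expect a pool to book at a constant rate and gain a factor of $\sqrt m$. We show that both expectations fail when durations are sufficiently predictable.

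### 1.1. The Model

There are $n$ jobs and $m$ identical servers. A *plan* consists of appointment times $t_1,\dots,t_n$, fixed in advance, and a dispatch rule. The rule assigns jobs to servers using only past observations. Jobs cannot start early or be interrupted.

Job $i$ has duration $p_i$ and waits $W_i$. Let $I_i$ be the idle time of its server between the preceding job and job $i$, with $I_i=0$ for the first job on a server. The total cost is
$$f=\sum_{i=1}^n (W_i+I_i).$$
Charging $\gamma$ per unit of idle time changes every cost by a factor between $\min\{1,\gamma\}$ and $\max\{1,\gamma\}$, so we take $\gamma=1$.

Fix $0<d\le\mu$, and let $\mathcal F$ be the set of distributions on $[\mu-d,\mu+d]$ with mean $\mu$. The durations are i.i.d. from an unknown $F\in\mathcal F$. We study
$$V(m,n)=\inf_{\text{plans}}\ \sup_{F\in\mathcal F}\ \frac1n E_F[f].$$
Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $C_0$ is a sufficiently large absolute constant.

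### 1.2. Related Literature

Kong et al. (2013) and Mak et al. (2014) develop distributionally robust models for one server. Van Eekelen et al. (2025) incorporate independence into such models.

The work closest to ours is Kuiper and Lee (2022). They optimize multiserver schedules using phase-type approximations, report substantial gains from pooling, and find departures from the single-server pattern at the start and end of a session. Zacharias and Pinedo (2017) prove discrete convexity properties in a multiserver model with no-shows. Huang et al. (working paper) find asymptotically optimal appointments for large systems with soft capacity. Lipscomb et al. (2024) show that unpunctuality can make block scheduling optimal. In our model, bunching arises with punctual arrivals and persists throughout the session.

Li and Goldberg (2017) and Hong (2025) bound multiserver queues uniformly in $m$. Under their assumptions, these bounds give cost $O(\mu/\sqrt m)$ for equal spacing, so the square-root upper bound is essentially known when $d$ is comparable to $\mu$. They concern renewal arrivals and do not optimize the arrival pattern. We know of no earlier result that determines the optimal order of cost over all schedules, uniformly in $m$ and $\mu/d$.

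### 1.3. Our Results and Discussion of the Model

**Theorem 1.** *Let $\Phi=\min\{d\,m^{-1/3},\sqrt{d\mu/m}\}$. For all $m\ge1$, $0<d\le\mu$, and $n\ge C_0m^{5/3}$,*
$$c\,\Phi\le V(m,n)\le C\,\Phi .$$

An informal calculation explains the exponent. Suppose that $m$ jobs are booked in a wave of width $w$, and that the wave repeats about every $\mu$ time units. Random durations spread the wave, and holding it together takes slack of about $d^2/w$ per job. Completions within the wave miss the next appointments by about $\sqrt{dw/m}$. The sum is smallest at $w=d\,m^{1/3}$. Once this width exceeds $\mu$, successive waves merge and equal spacing takes over.

We also show that bunching is necessary (Proposition 1), and that the gain is at most a constant factor under the ambiguity set of Mak et al. (Proposition 2). In long sessions, the first-come, first-served (FCFS) rule attains the optimal order (Corollary 1).

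The results concern identical jobs, so they do not address sequencing. They identify orders of magnitude. The constant that our proof gives for the wave schedule is large, and we make no numerical claim for small pools.

We prove lower bounds in §2, analyze waves in §3, and treat equal spacing in §4. Section 5 concludes. All proofs are in the appendix.

## 2. A Matching Approach to Lower Bounds

A cheap execution matches most completions to nearby appointments. The following lemma expresses this without reference to the dispatch rule.

**Lemma 1.** *Let $g$ be $\lambda$-Lipschitz with values in an interval of length $1$. For every realization of the durations and every feasible execution,*
$$\Big|\sum_i g(t_i+p_i)-\sum_i g(t_i)\Big|\le 2\lambda f+m .$$

For the next two lemmas, let $d=1$ and let the durations be uniform on $[\mu-1,\mu+1]$. Put $\varepsilon=E[f]/n$, and let $N_j$ count the appointments in the *cell* $[j,j+1)$, $j\in\mathbb Z$. The first lemma says that sparse appointments are expensive.

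**Lemma 2.** $\sum_j\sqrt{N_j}\le C(\varepsilon n+m)$.

This square-root functional is familiar from transport bounds for empirical measures (see Bobkov and Ledoux 2019). The second lemma says that very dense appointments cannot be sustained cheaply.

**Lemma 3.** *There is an absolute constant $M$ such that, for every integer $1\le\ell\le\mu$, the cells with $N_j>Mm/\ell$ contain at most $n/8+C\ell\varepsilon n+m\ell^2$ appointments.*

Together they give the lower bound in Theorem 1.

**Theorem 2.** *Let the durations be i.i.d. uniform on $[\mu-d,\mu+d]$, and let $n\ge C_0m^{5/3}$. Every plan has $E[f]\ge cn\Phi$, even if the dispatch rule knows all durations in advance.*

The same lemmas exclude the two conventional booking patterns.

**Proposition 1.** *Under the assumptions of Theorem 2, the following hold.*

*(a) Every equally spaced schedule has $E[f]\ge cn\min\{d,\sqrt{d\mu/m}\}$.*

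*(b) Every block schedule, meaning one whose distinct appointment times are at least $d$ apart, has $E[f]\ge cnd$.*

*(c) If $E[f]\le Knd\,m^{-1/3}$ with $K\ge1$, then half of the appointments lie in a union of intervals of length $d$ with total length at most $CK^2nd\,m^{-2/3}$.*

A session lasts at least $n\mu/m$ in expectation. By part (c), a near-optimal schedule in the cube-root regime must place half of its appointments in a fraction $O(d\,m^{1/3}/\mu)$ of the session.

The common distribution of the durations is essential.

**Proposition 2.** *Let $n\ge8m$, and let the worst case range over all joint distributions whose marginals lie in $\mathcal F$. The min–max cost per job is between $d/16$ and $d$. The upper bound needs no pooling. The lower bound holds even for independent durations.*

## 3. The Wave Schedule

### 3.1. Appointment Times

Wave $r=0,1,2,\dots$ consists of $m$ jobs with appointment times
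$$r\big(\mu+d\,m^{-1/3}\big)+d\,m^{1/3}\ln\frac mj,\qquad j=1,\dots,m. \tag{1}$$
If $m$ does not divide $n$, we omit the latest jobs of the last wave. Each server handles one job from each full wave. The jobs of wave $r+1$, in order of appointment time, go to the servers in the order in which they finish wave $r$. We call this the *wave plan*.

**Theorem 3.** *For all $n\ge m\ge1$, $0<d\le\mu$, and $F\in\mathcal F$, the wave plan satisfies $E_F[f]\le Cnd\,m^{-1/3}$.*

The exponential profile is suggested by the equilibrium of Brownian particles that interact through their ranks (Pal and Pitman 2008). The proof does not use that theory.

### 3.2. Waiting Times Within a Wave

Let $d=1$, $w=m^{1/3}$, and $L=1+\ln m$. Let $Z$ have the distribution of $p_i-\mu$. We measure time in wave $r$ from $r(\mu+1/w)$. Let $A(x)$ count the appointments of a wave that are later than $x$. Let $b^r_1,\dots,b^r_m$ be the start times in wave $r$, and let $H_r(x)$ count those later than $x$. Define
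$$h(x)=me^{-x/w},\qquad Q_r=(H_r-h)^+,\qquad Pg(x)=E\,g(x+1/w-Z).$$
By (1),
$$\min\{m,h\}-\min\{1,h\}\le A\le\min\{m,h\}. \tag{2}$$
The total waiting time of wave $r$ is $\int_0^\infty(H_r-A)\,dx$.

Let $K_{r+1}(x)$ count the servers that finish wave $r$ later than $x$, on the clock of wave $r+1$. The dispatch rule gives $H_0=A$ and
$$H_{r+1}=\max\{A,K_{r+1}\},\qquad K_{r+1}=PH_r+\xi_{r+1},$$
where $\xi_{r+1}$ has mean zero given the durations of waves $0,\dots,r-1$. With $\Delta=h-Ph$, it follows that
$$Q_{r+1}\le(PQ_r-\Delta+\xi_{r+1})^+. \tag{3}$$

We first obtain a coarse bound.

**Lemma 4.** *For all $r$ and $x$,*
$$E\,H_r(x)\le3w^2h(x),\qquad E\,e^{(H_r(x)-h(x))/w}\le1+5w^2h(x).$$

Lemma 4 alone would give Theorem 3 with an extra factor $L^2$. To remove it, we use the fact that later waves smooth the noise of earlier ones. Fix $r$ and define
$$Y_0=0,\qquad Y_s=PY_{s-1}+\xi_{r+s}.$$
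The squared size of this accumulated noise grows like $\sqrt s$, rather than $s$.

**Lemma 5.** *For integers $1\le s\le k\le w^2$ and all $x$,*
$$\|Y_s(x)\|_6^2\le C\big(w^2\sqrt k\,e^{-x/w}+wL^2e^{-x/(9wL)}\big),$$
*where $\|X\|_q=(E|X|^q)^{1/q}$.*

We then apply a drift argument over blocks of waves, using longer blocks farther out in the tail.

**Lemma 6.** *For all integers $R\ge1$ and $0\le z\le\frac{20}9\ln w$,*
$$\frac1{Rw}\sum_{r=0}^{R-1}\int_{wz}^{w(z+1)}E\,Q_r(x)\,dx\le C\big(we^{-z/8}+w^{8/9}L^3\big).$$

Summing over $z$ leads to a waiting time of $O(w^2)$ per wave, or $O(1/w)$ per job.

## 4. The Equally Spaced Schedule

It remains to treat $\mu\le d\,m^{1/3}$. Let $\Lambda(t)=\sum_i\Pr(t_i\le t<t_i+p_i)$ be the offered load.

**Lemma 7.** *If $F\in\mathcal F$ and $\Lambda(t)\le m-\nu$ for all $t$, where $\nu>0$, then FCFS satisfies $E\sum_iW_i\le2nd/\nu$.*

This is a finite-session relative of the queueing bounds in §1.2. Its proof uses the infinite-server representation of Reed (2009) and a one-server perturbation similar in spirit to that of Hong (2025).

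**Proposition 3.** *Suppose $m\ge9$, $d\le\mu\le d\,m^{1/3}$, and $n\ge m^{5/3}$. With FCFS and spacing $\tau=\mu/(m-1-\sqrt{md/\mu})$, every $F\in\mathcal F$ has $E_F[f]\le14n\sqrt{d\mu/m}$.*

Theorems 2 and 3 and Proposition 3 prove Theorem 1. For $m<9$, Theorem 3 suffices for the upper bound because $\Phi\ge d/3$.

In long sessions, the same law holds under the usual queue discipline and common working hours.

**Corollary 1.** *Require FCFS, and charge all idle time of all servers between the first appointment and the last completion. As $n\to\infty$, the lower and upper limits of the min–max cost per job lie in $[c\Phi,C\Phi]$.*

## 5. Conclusion

For bounded i.i.d. durations and sufficiently long sessions, we have determined the min–max cost of pooled appointment scheduling up to constant factors. When $m\le(\mu/d)^3$, pooling gains a factor of order $m^{1/3}$, and schedule (1) realizes this gain using only $m$, $\mu$, and $d$.

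Several questions remain open. We have not found the sharp constants or the sharp dependence on the cost ratio. The mean-variance model may have different exponents, because rare long jobs can carry servers out of a wave. Finally, several job types would bring back the sequencing decision.

## Appendix. Proofs of Analytical Results

By rescaling time, we take $d=1$ in all proofs.

### Additional Lemmas

Lemma 8 collects standard facts. Part (a) is from Hoeffding (1963). Part (b) follows from Rosenthal's martingale inequality (Hall and Heyde 1980, Theorem 2.12). Part (c) follows from the Khintchine and Cauchy–Schwarz inequalities. Part (d) follows from the preservation of symmetric unimodality under convolution and the local central limit theorem.

**Lemma 8.**

*(a) If $X$ lies in an interval of length $l$, then $Ee^{\theta X}\le\exp(\theta EX+\theta^2l^2/8)$.*

*(b) Let $Y$ be a finite sum of martingale differences bounded by $1$ in absolute value, and let $v$ be the sum of their conditional variances. Then $EY^6\le C(Ev^3+Ev)$.*

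*(c) If $X_1,\dots,X_N$ are i.i.d. and symmetric, then $E|\sum_iX_i|\ge c\sqrt N\,E|X_1|$.*

*(d) The sum of $j$ independent uniform variables on intervals of length $2$ has a unimodal density $\varphi_j\le C/\sqrt j$.*

The next lemma is the projection argument of Hoeffding (1948).

**Lemma 9.** *If $X$ is a square-integrable symmetric function of i.i.d. variables $Z_1,\dots,Z_i$, then $\operatorname{Var}(E[X\mid Z_1])\le\operatorname{Var}(X)/i$.*

*Proof.* The variables $E[X\mid Z_j]-EX$ have equal variances and are projections of $X-EX$ onto mutually orthogonal subspaces. Apply Bessel's inequality. □

### Proof of Lemma 1

If job $j$ directly follows job $i$ on a server, then $t_j+W_j=t_i+W_i+p_i+I_j$. Hence
$$|g(t_i+p_i)-g(t_j)|\le\lambda(W_i+W_j+I_j).$$
These terms sum to at most $2\lambda f$. Each server in use leaves one unmatched term in each of the two sums, and these terms differ by at most $1$. □

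### Proof of Lemma 2

Let $\psi(u)=\min\{u,1-u\}^+$. Let $p'$ be an independent copy of the durations, with cost $f'$. Put
$$D_j=\sum_i\big[\psi(t_i+p_i-\mu-j)-\psi(t_i+p_i'-\mu-j)\big].$$
The function $g(t)=\sum_j\operatorname{sign}(D_j)\psi(t-\mu-j)$ is $1$-Lipschitz with values in $[-\frac12,\frac12]$. Lemma 1 holds pathwise, so we may apply it with this $g$ to both realizations. This gives
$$\sum_j|D_j|\le2(f+f')+2m.$$

The summands of $D_j$ are independent and symmetric. By Jensen's inequality, keeping only those with $t_i\in[j,j+1)$ does not increase $E|D_j|$. For each such job, $t_i+p_i-\mu-j$ is uniform on an interval of length $2$ that contains $[0,1]$. The remaining $N_j$ summands therefore have one fixed nondegenerate distribution. Lemma 8(c) gives $E|D_j|\ge c\sqrt{N_j}$. □

### Proof of Lemma 3

**Claim 1.** *If $N>8m$ appointments lie in $[u,u+l)$ with $1\le l\le\mu$, then their total expected waiting time is at least $N/4$.*

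In expectation, $N/2$ of these jobs last at least $\mu$. A server can start at most two such jobs in $[u,u+2l)$, and each of the others waits at least $1$. Since $N/2-2m\ge N/4$, the claim follows.

Group the cells into blocks of $\ell$ consecutive cells. Call a block *crowded* if it has more than $8m$ appointments. By Claim 1, the crowded blocks contain at most $4\varepsilon n$ appointments.

Let $D$ be the union of the cells with $N_j>Mm/\ell$ in the other blocks. We may assume that $D$ is nonempty. Each block has at most $8\ell/M$ such cells. Define
$$g_0(t)=(1-\operatorname{dist}(t,D))^+,\qquad g_j(t)=\int g_0(t+u)\varphi_j(u)\,du .$$
All $g_j$ take values in $[0,1]$. The total variation of $\varphi_j$ is $2\max\varphi_j$, so $g_j$ is $C/\sqrt{j+1}$-Lipschitz. Taking expectations in Lemma 1 gives
$$\Big|\sum_ig_{j+1}(t_i)-\sum_ig_j(t_i)\Big|\le\frac{C\varepsilon n}{\sqrt{j+1}}+m .$$
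Let $k=\ell^2$ and sum over $0\le j<k$. Then
$$\#\{i:t_i\in D\}\le\sum_ig_k(t_i)+C\ell\varepsilon n+m\ell^2 .$$

It remains to bound $g_k(t)$. By unimodality, the suprema of $\varphi_k(\cdot-t)$ over the blocks sum to at most $1/\ell+3\max\varphi_k\le C/\ell$. Each cell of $D$ contributes an interval of length $3$ to the support of $g_0$. That interval lies within the cell's block and its two neighbors. Hence
$$g_k(t)\le9\cdot\frac{8\ell}M\cdot\frac C\ell\le\frac18$$
for a sufficiently large absolute constant $M$. □

### Proof of Theorem 2

Let $\ell=\lfloor\min\{\mu,m^{1/3}\}\rfloor$. Then
$$\Phi/\sqrt2\le\sqrt{\ell/m}\le1/\ell,$$
and $m\ell^2\le n/8$ if $C_0\ge8$. By Lemma 3, either $\varepsilon\ge c/\ell$, which suffices, or at least $n/2$ appointments lie in cells with $N_j\le Mm/\ell$.

In the second case, $\sum_j\sqrt{N_j}\ge\frac n2\sqrt{\ell/(Mm)}$. Lemma 2 gives $\varepsilon\ge c\sqrt{\ell/m}-m/n$. Since $m/n\le\sqrt{\ell/m}/C_0$, the result follows for large $C_0$. None of Lemmas 1–3 restricts the information used by the dispatch rule. □

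### Proof of Proposition 1

(a) Let $\tau$ be the spacing. If $\tau\le\mu/(9m)$, apply Claim 1 with $l=\mu$ to disjoint groups of $9m$ consecutive jobs. These groups cover at least half of the jobs, so $\varepsilon\ge1/8$. Otherwise $N_j\le1+9m/\mu$, and Lemma 2 gives
$$\varepsilon\ge c(1+9m/\mu)^{-1/2}-m/n .$$
Finally, $m/n\le\min\{1,\sqrt{\mu/m}\}/C_0$.

(b) Let $g(t)=\min\{1,\min_i|t-t_i|\}$. In any interval of length $2$, the set where $g<1/8$ has length at most $3/4$. Thus $Eg(t_i+p_i)\ge5/64$, while $g(t_i)=0$. Apply Lemma 1.

(c) By Lemma 2, the cells with $N_j\le\rho$ contain at most $C\sqrt\rho\,Knm^{-1/3}$ appointments. This is at most $n/2$ for $\rho=cm^{2/3}/K^2$. There are at most $n/\rho$ other cells. □

### Proof of Proposition 2

For the upper bound, assign jobs to servers in advance and give each an allowance of $\mu+1$. No job waits, and $EI_i\le1$.

For the lower bound, fix a plan and let $u\in\{0,\frac12\}$. Choose the durations independently, with mean $\mu$, so that $t_i+p_i$ is supported on the points of $\mathbb Z+u$ adjacent to $t_i+\mu$. These marginals lie in $\mathcal F$.

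Let $g(t)=\operatorname{dist}(t,\mathbb Z)$. Then $\sum_ig(t_i+p_i)=un$. For one of the two values of $u$, this differs from $\sum_ig(t_i)$ by at least $n/4$. Lemma 1 gives $f\ge n/8-m/2\ge n/16$. □

### Proof of Lemma 4

By Lemma 8(a),
$$Ph=h\,Ee^{(Z-1/w)/w}\le e^{-1/(2w^2)}h .$$
Since $w\ge1$, it follows that
$$\Delta(x)\ge\frac{h(x)}{3w^2}=\frac w3\,e^{-x/w}. \tag{4}$$
The first assertion follows by induction from $EH_{r+1}\le h+P\,EH_r$.

For the second, define a random variable $Z^*\in[-1,1]$ by
$$\Pr(Z^*>y)=w\ln\big(1+(e^{1/w}-1)\Pr(Z>y)\big).$$
Lemma 8(a), applied to a Bernoulli variable, gives $\Pr(Z^*>y)\le\Pr(Z>y)+1/(8w)$. Hence $EZ^*\le1/(4w)$. Define $P^*$ as $P$ with $Z^*$ in place of $Z$. Another application of Lemma 8(a) gives
$$P^*h\le e^{-1/(4w^2)}h\le\Big(1-\frac1{5w^2}\Big)h .$$

Given the start times of wave $r$, the count $K_{r+1}(x)$ is a sum of independent indicators. Therefore
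$$E\big[e^{K_{r+1}(x)/w}\mid b^r\big]=\exp\Big(\frac1w\sum_j\Pr(Z^*>x+1/w-b_j^r)\Big)=e^{P^*H_r(x)/w}.$$
Put $u_r=Ee^{(H_r-h)/w}$. Since $P^*h\le h$, Jensen's inequality gives $Ee^{(K_{r+1}-h)/w}\le P^*u_r$.

Where $A=0$, we have $H_{r+1}=K_{r+1}$. Where $A\ge1$, we have $e^{(A-h)/w}\le1\le h$. Thus $u_{r+1}\le h+P^*u_r$. Starting from $u_0\le1$, induction gives $u_r\le1+5w^2h$. □

### Proof of Lemma 5

Let $T_s$ be a random walk with $T_0=0$ and steps distributed as $1/w-Z$, independent of the durations. Then $P^sg(x)=Eg(x+T_s)$. By Lemma 8(a),
$$Ee^{-\theta T_s/w}\le1\quad(0\le\theta\le2),\qquad Ee^{-3T_s/w}\le e^{3/2}\quad(s\le w^2). \tag{5}$$

*Step 1: an envelope for $Q$.* We show that, for all $t$ and $y$,
$$\|Q_t(y)\|_3+\min\{1,h(y)\}\le CwL\,e^{-y/(3wL)}. \tag{6}$$
For $y<0$, this holds because $Q_t(y)=0$. For $y\ge0$, Lemma 4 gives $Ee^{Q_t(y)/w}\le7m^2$, and hence $\|Q_t(y)\|_3\le CwL$. It also gives
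$$EQ_t(y)^3\le m^2EH_t(y)\le3m^4e^{-y/w}.$$
So the left side of (6) is at most $CwL\min\{1,m^4e^{-y/w}\}^{1/3}$. Now use $\min\{1,u\}\le u^{1/L}$ and $m^{1/L}\le e$.

*Step 2: conditional variances.* Let $G_i(u)=\Pr(T_i<u)$. Let $Z_j^t$ be the centered duration of the job that starts at $b_j^t$. Unrolling the definition of $Y_s$, with $t=r+s-i$, gives
$$Y_s(x)=\sum_{i=1}^s\sum_{j=1}^m\Big[G_{i-1}\big(b_j^t-x+Z_j^t-1/w\big)-G_i\big(b_j^t-x\big)\Big].$$
When ordered by wave, the brackets are martingale differences bounded by $1$. Apply Lemma 9 to $\mathbf 1\{T_i<b_j^t-x\}$. The conditional variance of a bracket is at most $G_i(1-G_i)/i$, evaluated at $b_j^t-x$.

Let $T_i'$ be an independent copy of $T_i$, and let $E'$ denote expectation over the walks only. Then
$$\sum_j\big[G_i(1-G_i)\big](b_j^t-x)=E'\big(H_t(x+T_i)-H_t(x+T_i')\big)^+ .$$
By (2) and $A\le H_t\le\min\{m,h\}+Q_t$,
$$\big(H_t(y)-H_t(y')\big)^+\le|h(y)-h(y')|+Q_t(y)+\min\{1,h(y')\}.$$
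The mean value theorem, the Cauchy–Schwarz inequality, and (5) give
$$E'|h(x+T_i)-h(x+T_i')|\le\frac{h(x)}w\,E'\Big[|T_i-T_i'|\big(e^{-T_i/w}+e^{-T_i'/w}\big)\Big]\le3w^2\sqrt i\,e^{-x/w}.$$
Let $v$ be the sum of the conditional variances. We have $\sum_{i\le k}i^{-1/2}\le2\sqrt k$ and $\sum_{i\le k}i^{-1}\le L$. Minkowski's inequality, (5), and (6) now give
$$\|v\|_3\le C\big(w^2\sqrt k\,e^{-x/w}+wL^2e^{-x/(3wL)}\big). \tag{7}$$

*Step 3: the sixth moment.* By Lemma 8(b), $\|Y_s(x)\|_6^2\le C(\|v\|_3+\|v\|_3^{1/3})$. For $x\ge0$, the result follows from (7) and $w^2\sqrt k\le w^3$. For $x<0$, the first term in (7) is at least $1$. It also dominates the second up to a constant, because $L^2\le Cw$. The result follows in this case too. □

### Proof of Lemma 6

*Step 1: a block of $k\le w^2$ waves.* By (3), the functions $X_s=Q_{r+s}-Y_s$ satisfy
$$X_0=Q_r,\qquad X_s\le\max\{-Y_s,\ PX_{s-1}-\Delta\}.$$
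Define
$$Y^*(x)=\max_{0\le s<k}|Y_{k-s}(x+T_s)|,\qquad U(x)=\Big(Q_r(x+T_k)-\sum_{s=0}^{k-1}\Delta(x+T_s)\Big)^+ .$$
Iterate the inequality, using $\Delta\ge0$ and the convexity of the maximum. This gives $X_k\le E'\max\{Y^*,U\}$. Since $|Y_k|\le Y^*$,
$$0\le Q_{r+k}\le E'\max\{2Y^*,\ U+Y_k\}.$$
Given the walk and the durations of the waves before $r$, the variable $U$ is fixed and $Y_k$ has mean zero. Squaring and taking expectations therefore gives
$$EQ_{r+k}(x)^2\le EU(x)^2+5EY^*(x)^2. \tag{8}$$
By Lemma 5 and (5),
$$EY^*(x)^2\le\Big(\sum_{s<k}E\,Y_{k-s}(x+T_s)^6\Big)^{1/3}\le Ck^{1/3}\big(w^2\sqrt k\,e^{-x/w}+wL^2e^{-x/(9wL)}\big). \tag{9}$$

*Step 2: a weighted drift inequality.* Put
$$J=[wz,w(z+1)],\qquad\omega(x)=\min\{1,e^{2(x/w-z)}\},\qquad\mathcal E_r=\int\omega\,EQ_r^2\,dx .$$
Lemma 4 shows that $\mathcal E_r<\infty$, and $\mathcal E_0=0$. By (9),
$$\int\omega\,E(Y^*)^2dx\le Cw\Gamma_k,\qquad\text{where }\ \Gamma_k=k^{5/6}w^2e^{-z}+k^{1/3}wL^3 .$$

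In $\int\omega\,U^2dx$, substitute $y=x+T_k$. The integrand is at most $\omega(y-T_k)Q_r(y)^2$, and $E'\omega(y-T_k)\le\omega(y)$ by (5).

On $J$ we can do better. By Kolmogorov's inequality, the event $\max_{s\le k}|T_s|\le3w$ has probability at least $3/4$. On this event and for $y\in J$, we have $\omega(y-T_k)\ge e^{-6}$ and, by (4),
$$\sum_{s<k}\Delta(y-T_k+T_s)\ge\delta:=\tfrac13kwe^{-z-7}.$$
Let $\chi(q)=q\min\{q,\delta\}$. Then $((q-\delta)^+)^2\le q^2-\chi(q)$ for $q\ge0$. Integrating (8) against $\omega$ thus gives
$$\mathcal E_{r+k}\le\mathcal E_r-c\int_JE\chi(Q_r)\,dx+Cw\Gamma_k. \tag{10}$$

*Step 3: averaging.* For $1\le r<k$, apply (10) from wave $0$ with block length $r$. This shows that $\mathcal E_r\le Cw\Gamma_k$. Since
$$\sum_{r<R}(\mathcal E_r-\mathcal E_{r+k})\le\sum_{r<\min\{k,R\}}\mathcal E_r,$$
summing (10) gives
$$\frac1{Rw}\sum_{r<R}\int_JE\chi(Q_r)\,dx\le C\Gamma_k .$$
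We have $q\le\sqrt{\chi(q)}+\chi(q)/\delta$. By Jensen's inequality, the average in the lemma is at most $C(\sqrt{\Gamma_k}+\Gamma_k/\delta)$.

Choose $k=\lfloor e^{9z/10}\rfloor$. The restriction on $z$ gives $k\le w^2$ and $e^{z/10}\le w^{2/9}$. Moreover,
$$\Gamma_k\le w^2e^{-z/4}+w^{5/3}L^3,\qquad\delta\ge cwe^{-z/10}.$$
Substituting these bounds completes the proof. □

### Proof of Theorem 3

It suffices to treat $R=\lceil n/m\rceil$ full waves. Omitting the latest jobs of the last wave only removes costs, and $Rm\le2n$.

Let $z_1=\lfloor\frac{20}9\ln w\rfloor$. We bound the average over $r<R$ of $E\int_0^\infty(H_r-A)\,dx$ on three ranges.

- On $[0,w(z_1+1)]$, we have $H_r-A\le Q_r+1$. By Lemma 6, this range contributes at most $C(w^2+w^{17/9}L^4)$.
- On $[w(z_1+1),2wL]$, the nonincreasing function $H_r$ is at most its average over $[wz_1,w(z_1+1)]$. There $h\le ew^{7/9}$ and $we^{-z_1/8}\le Cw^{13/18}$. By Lemma 6, this range contributes at most $Cw^{17/9}L^4$.
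- On $[2wL,\infty)$, Lemma 4 bounds the contribution by $3w^3me^{-2L}\le1$.

Since $L^4\le Cw^{1/9}$, the total expected waiting time is at most $CRw^2$.

The idle time between waves $r$ and $r+1$ is
$$\sum_jb_j^{r+1}-\sum_j\big(b_j^r+Z_j^r-1/w\big).$$
These terms telescope. The total expected idle time is $(R-1)m/w$ plus the expected waiting time of the last wave. Hence $E[f]\le CRw^2\le Cn/w$. □

### Proof of Lemma 7

Index the jobs in order of appointment. Let $B_i=t_i+W_i$, which depends only on $p_1,\dots,p_{i-1}$. Let $q(t)=\#\{i:t_i\le t<B_i\}$ be the queue length. Let $p'$ be an independent draw from $F$, with expectation $E'$, and put
$$\eta_i(t)=\mathbf 1\{t<B_i+p_i\}-E'\mathbf 1\{t<B_i+p'\}.$$
The number of starts by time $t$ is the number of appointments by time $t$ minus $q(t)$. The number of busy servers is therefore
$$\Lambda(t)-q(t)+E'q(t-p')+\sum_i\eta_i(t).$$
It equals $m$ whenever $q(t)>0$. Multiply by $q(t)$ and integrate. We have $\int q\,dt=\sum_iW_i$ and $\int q(t)q(t-p')\,dt\le\int q^2dt$. Hence
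$$\nu\sum_iW_i\le\sum_i\int q\,\eta_i\,dt. \tag{11}$$

Fix $i$. Write $q^y$ and $B_k(y)$ for the queue length and start times when $p_i$ is replaced by $y$. Exchanging $p_i$ and $p'$ gives
$$E\int q\,\eta_i\,dt=E\Big[\mathbf 1\{p'<p_i\}\int_{B_i+p'}^{B_i+p_i}\big(q^{p_i}-q^{p'}\big)dt\Big].$$
Condition on $p'=x'<x=p_i$. Each $B_k(y)$ is continuous and piecewise linear with slopes $0$ and $1$. The inner integral is thus at most
$$\int_{x'}^{x}\#\{k:\ \partial^+B_k(y)=1,\ B_k(y)<B_i+x\}\,dy,$$
where $\partial^+$ denotes the right derivative.

Implement FCFS by sending each job to the server whose assigned work ends earliest. After job $i$, break ties against the server of job $i$. A sufficiently small increase in $y$ then changes no assignment. Every job in the count is therefore a later job on that server, and starts in $[B_i+y,B_i+y+2)$.

Assignments are made before durations are observed, so the successive durations on that server can be taken to be i.i.d. The expected count is at most the expected number of durations needed for their sum to reach $2$. By Wald's identity, this is at most $(\mu+3)/\mu\le4$. Consequently,
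$$E\int q\,\eta_i\,dt\le4E(p_i-p')^+=4\int F(1-F)\,dt\le2 .$$
Taking expectations in (11) proves the lemma. □

### Proof of Proposition 3

Put $\nu=\sqrt{m/\mu}$. Then $\nu\ge1$ and $1+\nu\le m/2$. Also $\Lambda(t)\le\mu/\tau+1=m-\nu$. Lemma 7 and the definition of $\tau$ give
$$E\sum_iW_i\le2n\sqrt{\mu/m},\qquad m\tau-\mu=\frac{\mu(1+\nu)}{m-1-\nu}\le4\sqrt{\mu/m}.$$

Under FCFS, all idle gaps lie in $[t_1,t_n]$. The unused server time in this interval is $m(t_n-t_1)-\sum_ip_i$ plus the work remaining at $t_n$. That work is at most
$$\sum_iW_i+\sum_i(t_i+p_i-t_n)^+\le\sum_iW_i+2\mu\Big(\frac{2\mu}\tau+1\Big)\le\sum_iW_i+6m\mu .$$
Thus $E[f]\le8n\sqrt{\mu/m}+6m\mu$. The assumptions imply $m\mu\le n\sqrt{\mu/m}$. □

### Proof of Corollary 1

The new idle charge is at least the old one, so Theorem 2 gives the lower bound.

For the schedule of Proposition 3, the proof above already counts all unused server time in $[t_1,t_n]$. After $t_n$, all servers are busy until the last job starts. The additional idle time is at most $2m\mu$.

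For schedule (1), list the durations in the order in which jobs start under the wave plan. This sequence $p_1,p_2,\dots$ is i.i.d., because the plan uses only past observations. Give the same sequence to FCFS.

Under either rule, the $k$th start is no earlier than the $k$th smallest appointment time. If $k>m$, it is also no earlier than the $(k-m)$th smallest completion time of the first $k-1$ jobs. FCFS starts at the larger of these two times. By induction, each FCFS start is no later than the corresponding start under the wave plan. So FCFS has no larger total waiting time and no later last completion.

By Lemma 4, $E\max_jb_j^r$ is bounded uniformly in $r$. The expected session length is therefore at most $(n/m)(\mu+1/w)+O(1)$ as $n\to\infty$, uniformly in $F$. The expected idle time per job is at most $1/w+o(1)$. Theorem 3 bounds the waiting time and completes the proof. □

## References

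Bobkov S, Ledoux M (2019) One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261(1259).

Halfin S, Whitt W (1981) Heavy-traffic limits for queues with many exponential servers. *Oper. Res.* 29(3):567–588.

Hall P, Heyde CC (1980) *Martingale Limit Theory and Its Application* (Academic Press, New York).

Hoeffding W (1948) A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19(3):293–325.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58(301):13–30.

Hong Y (2025) An interpretable universal bound for multiserver queues via a leave-one-out technique. arXiv:2510.11015.

Huang J, Mandelbaum A, Momčilović P. QED appointments. Working paper, SSRN 5699005.

Kong Q, Lee CY, Teo CP, Zheng Z (2013) Scheduling arrivals to a stochastic service delivery system using copositive cones. *Oper. Res.* 61(3):711–726.

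Kuiper A, Lee RH (2022) Appointment scheduling for multiple servers. *Management Sci.* 68(10):7422–7440.

Li Y, Goldberg DA (2017) Simple and explicit bounds for multi-server queues with universal $1/(1-\rho)$ (and better) scaling. arXiv:1706.04628.

Lipscomb N, Liu X, Kulkarni VG (2024) Asymptotically optimal appointment scheduling in the presence of patient unpunctuality. arXiv:2412.18215.

Mak HY, Rong Y, Zhang J (2014) Appointment scheduling with limited distributional information. *Management Sci.*, doi:10.1287/mnsc.2013.1881.

Pal S, Pitman J (2008) One-dimensional Brownian particle systems with rank-dependent drifts. *Ann. Appl. Probab.* 18(6):2179–2207.

Reed J (2009) The $G/GI/N$ queue in the Halfin–Whitt regime. *Ann. Appl. Probab.* 19(6):2211–2269.

van Eekelen WJEC, den Hertog D, van Leeuwaarden JSH (2025) Distributionally robust appointment scheduling that can deal with independent service times. *Production Oper. Management* 34(6):1458–1476.

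Zacharias C, Pinedo M (2017) Managing customer arrivals in service systems with multiple identical servers. *Manufacturing Service Oper. Management* 19(4):639–656.

Zhou S, Ding Y, Huh WT, Wan G (2021) Constant job-allowance policies for appointment scheduling: Performance bounds and numerical analysis. *Production Oper. Management* 30(7):2211–2231.
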